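# Extending the Model-X Framework to Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X knockoffs control the False Discovery Rate (FDR) without a model for the response, but their guarantees for incomplete data restrict the missingness mechanism. We remove that restriction. For any known covariate distribution, we give a filter that controls the FDR in finite samples for every response and every mask, even one chosen after seeing the data. In Gaussian linear models with constant signal strength and a sufficiently sparse signal, its power tends to one when the $N$ rows show $N^{o(1)}$ missingness patterns. This includes regimes where no valid test of any single variable has nontrivial power. Polynomially many patterns can make discovery impossible. We also find the exact price of an unknown mechanism when a fraction $\pi$ of the rows is complete. A set of subpolynomial size can be certified to contain a signal when its share of the explained variance exceeds $(\log(1/\pi)/\log(N\pi))^2$, and not when it falls below. This determines the optimal power under FDR control. For logistic responses the threshold is exactly $\pi=1/2$.

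## 1 Introduction

Variable selection is often applied to incomplete data, and the reason an entry is missing is rarely known. A measurement may fail because of its own value, because of the outcome, or because of both. Such data are Missing Not At Random (MNAR).

Let $X=(X_1,\dots,X_d)$ have a known distribution $P_X$, and let $Y$ be a real response. The null variables are $\mathcal H_0=\{j: Y\perp X_j\mid X_{-j}\}$. With complete data, model-X knockoffs [2] return a set $\hat S$ such that

$$
\mathrm{FDR}=\mathbb E\left[\frac{|\hat S\cap\mathcal H_0|}{\max(1,|\hat S|)}\right]\le q \tag{1}
$$

for every response distribution $P_{Y\mid X}$.

Koyuncu, Gittens and Yener [1] showed that Complete-Case Analysis (CCA) and imputation can both change the null set. They recovered (1) for CCA when the data are Missing Completely At Random (MCAR). For imputation they required missingness at random, and also that the missing entries carry no further information about $Y$. They asked how more general mechanisms affect FDR and power.

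We answer this question for an unrestricted mechanism. The problem looks hopeless, because deleting entries can make any one null variable appear weakly relevant. However, the same mask must account for all false discoveries at once, and a mask with few patterns cannot account for many.

Section 2 gives the background. Section 3 presents two filters and the lower bounds. Section 4 works out two examples, and Section 5 discusses limitations and earlier work.

Our contributions are the following.

- We control the FDR in finite samples with no assumption on the response or the mask (Theorem 1).
- We show that the number of missingness patterns governs whether valid procedures can have power (Theorems 2 and 3).
- We find the sharp threshold for CCA and the optimal power, including constants (Theorems 4–6).
- We show that FDR control can have full power when every valid single-variable test is powerless (Corollary 1).

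**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $R\in\{0,1\}^d$ | Missingness pattern; $R_j=1$ if $X_j$ is observed |
| $S,\ s$ | Set of non-null variables and its size |
| $\xi,\ J(r)$ | Score vector; indices of the scores computable under pattern $r$ |
| $I_k$ | The $k$ rows with the largest responses, ties broken by index |
| $\Omega,\ \lambda$ | Inverse and smallest eigenvalue of a covariance $\Sigma\succ0$ |
| $\phi,\ \bar\Phi,\ \phi_a$ | Standard normal density and upper tail; density of $N(0,a^2)$ |

## 2 Background

The rows $(X_i,Y_i)$, $i\le N$, are i.i.d. As in [1], the response is always observed. The patterns $R_1,\dots,R_N$ form the *mask*. We speak of a *mechanism* when the triples $(X_i,Y_i,R_i)$ are i.i.d. A mechanism is *all-or-nothing* if $R\in\{\mathbf 0,\mathbf 1\}$. We write $\mathrm{MCAR}(\pi)$ for the all-or-nothing mechanism that keeps each row with probability $\pi$, independently of the data.

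A possibly randomized procedure is **valid** if, for the given $P_X$, it satisfies (1) under every response distribution and every mechanism. A valid test controls its type I error over the same class. Our lower bounds apply to all valid procedures. Our filters satisfy (1) for arbitrary masks as well. The *power* of a procedure is $\mathbb E|\hat S\cap S|/s$.

We mostly evaluate power in the *linear model*

$$
X\sim N(0,\Sigma),\qquad Y=\beta^\top X+\sigma e,\qquad \operatorname{Var}Y=1,
$$

where $e\sim N(0,1)$ is independent of $X$ and $\sigma>0$. Its signal strength is $h=s\lambda\min_{j\in S}\beta_j^2\le 1$. The model is *balanced* if $\Sigma=I$ and the nonzero $|\beta_j|$ are equal. In that case $h=1-\sigma^2$ is the explained variance.

Our filters have a parameter $\alpha\in(0,q)$. In asymptotic statements $N\to\infty$, $q\in(0,1)$ is fixed, $\alpha=1/N$, and $\sigma\ge\sigma_0>0$. Other parameters may vary with $N$.

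### 2.1 Effects of an Unknown Mechanism

Suppose $X_1,\dots,X_d,Y$ are independent fair signs. Deleting some rows with $X_1Y=-1$ creates a correlation between $X_1$ and $Y$ that persists at every sample size. But the variables $X_jY$ are centered and orthonormal. If rows are complete with probability $\pi$, Bessel's inequality gives

$$
\sum_j \big(\mathbb E[X_jY\mid R=\mathbf 1]\big)^2\le\frac{1-\pi}{\pi}.
$$

So the total spurious signal is bounded, whatever the dimension.

We will use a bound of this kind inside each set $I_k$. True signals become stronger among rows with extreme responses, while the bound on the spurious signal does not grow.

### 2.2 Scores and Gaussian Facts

A *score* is a vector $\xi\in\mathbb R^d$, generated from $X$ and independent noise, such that for every response distribution

$$
\mathbb E\big[e^{v^\top\xi}\mid Y\big]\le e^{\|v\|^2/2}\quad\text{for all $v$ supported on }\mathcal H_0. \tag{2}
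$$

Scores are defined for all rows, but under pattern $r$ we see only the coordinates in a known set $J(r)$. We take $J(\mathbf 1)=\{1,\dots,d\}$.

**Lemma 1.** *The following are scores.*

*(a) For any $P_X$: $\xi_j=g_j(X_j,\tilde X_j)$, where $\tilde X$ is a model-X knockoff and $g_j$ is antisymmetric with $|g_j|\le1$.*

*(b) For $P_X=N(0,\Sigma)$: $\xi=\sqrt\lambda\,\Omega X$. Moreover, $(\Omega X)_{\mathcal H_0}$ is independent of $Y$.*

*Proof.* (a) Swapping any set of null variables with their knockoffs preserves the law of $(X,\tilde X,Y)$ [2, Lemma 3.2]. Averaging over these swaps turns the left side of (2) into $\mathbb E[\prod_j\cosh(v_j\xi_j)\mid Y]\le e^{\|v\|^2/2}$.

(b) Since $P_X$ is equivalent to Lebesgue measure, a function that is almost everywhere free of each null coordinate is free of all of them. Hence $Y\perp X_{\mathcal H_0}\mid X_{-\mathcal H_0}$. Since $\operatorname{Cov}(\Omega X,X)=I$, the vector $(\Omega X)_{\mathcal H_0}$ is independent of $X_{-\mathcal H_0}$, and therefore of $Y$. Finally, $\operatorname{Cov}\xi=\lambda\Omega\preceq I$. ∎

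For Gaussian covariates we always use (b). Then $j\in J(r)$ whenever $r$ reveals every $X_l$ with $\Omega_{jl}\ne0$. For sparse $\Omega$, no complete rows are needed.

Let $(w,y)$ be standard normal variables with correlation $\rho\in(0,1)$, and put $\tau=\sqrt{1-\rho^2}$. Their log-likelihood ratio against independence is

$$
\iota_\rho(w,y)=\log\frac{\phi_\tau(y-\rho w)}{\phi(y)}=-\log\tau+\frac{2\rho wy-\rho^2(w^2+y^2)}{2\tau^2}.
$$

**Lemma 2.**

*(a) $\iota_\rho+\log\tau\le\min\{\rho wy/(1+\rho),\ \rho wy-\rho^2y^2/2\}$.*

*(b) $\mathbb P(\iota_\rho>x)\le\exp\{-(x+\log\tau)/\rho\}$.*

*(c) For $t\ge0$, $\ \mathbb P(w>t,\,y>t)\ge\bar\Phi(t)^2\exp\{\rho t^2/(1+\rho)-\rho^2/\tau^2\}$.*

*Proof.* For (a), use $w^2+y^2\ge2wy$ and $(y-\rho w)^2/(2\tau^2)\ge y(y-\rho w)-\tau^2y^2/2$.

For (b), the variables $Z_\pm=(w\pm y)/\sqrt{2(1\pm\rho)}$ are standard normal, and $\iota_\rho+\log\tau=\rho(Z_+^2-Z_-^2)/2$. Now use $\mathbb P(Z_+^2>2u)\le e^{-u}$.

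For (c), the probability equals $\bar\Phi(t)^2\,\mathbb E e^{\iota_\rho(w',y')}$, where $w',y'$ are independent standard normals conditioned to exceed $t$. They have mean at least $t$ and variance at most one. Apply Jensen's inequality. ∎

## 3 Extending the Model-X Framework to Arbitrary Missingness

### 3.1 General Missingness Patterns

Let $K_k$ be the number of distinct patterns among the rows in $I_k$, and let $\hat H_k\le\log K_k$ be their empirical entropy. Put $A_{kj}=\{i\in I_k:j\in J(R_i)\}$. For $k\le N$ and $j,m\le d$, define

$$
z_{kj}=\frac{1}{\sqrt{|A_{kj}|}}\sum_{i\in A_{kj}}\xi_{ij},
$$

with $z_{kj}=0$ if $A_{kj}$ is empty, and define $t_{km}>0$ by

$$
\frac{t_{km}^2}{2}=\frac{k\hat H_k+K_k\log(2k)+\log(N/\alpha)}{m}+K_k\log2+\log\frac{4ed}{m}. \tag{3}
$$

> **Algorithm 1 (pattern filter).**
> 1. For all $k,m$, form $S_{km}=\{j:|z_{kj}|>t_{km}\}$.
> 2. Call $(k,m)$ feasible if $m-1\le(q-\alpha)|S_{km}|$.
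> 3. Output $S_{km}$ for a feasible pair maximizing $|S_{km}|-(m-1)$.

Pairs with $m=1$ are always feasible. Given the scores, the algorithm runs in polynomial time.

**Theorem 1.** *For every $P_X$, every score, every response distribution and every mask, Algorithm 1 has false discovery proportion at most $q-\alpha$ with probability at least $1-\alpha$. In particular, it satisfies (1). The mask may depend on the entire dataset.*

The proof rests on the following lemma.

**Lemma 3.** *Suppose that, given the responses, $\xi_1,\dots,\xi_N$ are independent and satisfy the inequality in (2) for all $v$ supported on a fixed set $H$. Then, with probability at least $1-\alpha$, we have $|S_{km}\cap H|\le m-1$ simultaneously for all $k$, all $m$ and all masks.*

*Proof.* Condition on the responses, which fixes every $I_k$. Fix the following objects:

- $k$ and $m$;
- an ordered partition of $I_k$ into $K$ nonempty classes, whose proportions have entropy $\hat H$;
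- a set $B\subseteq H$ of size $m$;
- for each $j\in B$, a sign $\epsilon_j$ and a nonempty union of classes $A_j$.

The sum $T=\sum_{j\in B}\epsilon_j|A_j|^{-1/2}\sum_{i\in A_j}\xi_{ij}$ satisfies $\mathbb Ee^{uT}\le e^{u^2m/2}$. With $t$ computed from $K$ and $\hat H$ as in (3),

$$
\mathbb P(T>mt)\le e^{-mt^2/2}=\frac\alpha N\; e^{-k\hat H}(2k)^{-K}\;2^{-Km}\Big(\frac{4ed}{m}\Big)^{-m}.
$$

There are at most $(ed/m)^m\,2^m\,2^{Km}$ choices of $B$, signs and unions. For each $K$ there are at most $k^K$ lists of class sizes, and each list has at most $e^{k\hat H}$ partitions. The total probability is therefore at most $\sum_{k\le N}(\alpha/N)\sum_{K\ge1}2^{-K}\sum_{m\ge1}2^{-m}=\alpha$.

If some mask gives $|S_{km}\cap H|\ge m$, partition $I_k$ by its patterns. Take $m$ elements of $S_{km}\cap H$ as $B$, with $A_j=A_{kj}$ and $\epsilon_j=\operatorname{sign}z_{kj}$. Then $T>mt$. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $H=\mathcal H_0$. On its event, every feasible $S_{km}$ has false discovery proportion at most $q-\alpha$. The complementary event adds at most $\alpha$ to the FDR. ∎

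We next show that the filter has power, also when the actual mechanism is MNAR.

**Theorem 2.** *Consider the linear model and a mechanism with at most $K\ge2$ patterns. Suppose $\mathbb P(j\in J(R)\mid Y)\ge\pi$ for every $j\in S$. Put*

$$
D=sK+s\log\frac{4ed}{s}+2K\log\frac{2N}{\alpha},\qquad k=\Big\lceil\frac{8D}{\pi}\Big\rceil,\qquad\delta=\frac{32\log K}{\pi h\log(N/k)}.
$$

*If $k<N$ and $\delta\le(q-\alpha)/2$, then Algorithm 1 finds at least $(1-2\delta)s$ non-null variables with probability at least $1-4\alpha$.*

*Proof.* Write $\xi_i=\sqrt\lambda\,\beta Y_i+\xi_i'$. The vector $\xi_i'$ is centered Gaussian, is independent of $Y_i$, and has covariance at most $I$. Define $z'_{kj}$ from $\xi'$ as $z_{kj}$ is defined from $\xi$. Put $m=\lfloor\delta s\rfloor+1\le s$ and $y=\sqrt{\log(N/k)}$.

Each of the following events fails with probability at most $\alpha$.

1. The event of Lemma 3 for $\xi$ and $\mathcal H_0$.
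2. At most $m-1$ indices have $|z'_{kj}|>t_{km}$. This is Lemma 3 for $\xi'$ and $H=\{1,\dots,d\}$.
3. $|A_{kj}|\ge\pi k/2$ for all $j\in S$. Conditionally on the responses, Chernoff's inequality bounds the failure probability by $se^{-\pi k/8}\le\alpha$.
4. All responses in $I_k$ exceed $y$. Indeed, $\delta\le1/2$ forces $y^2\ge64\log2$, so $N\bar\Phi(y)\ge N\phi(y)/(2y)\ge2k$. The failure probability is at most $e^{-k/4}\le\alpha$.

Assume all four hold. By (3), $mt_{km}^2/2\le k\log K+D\le2k\log K$. For $j\in S$,

$$
(z_{kj}-z'_{kj})^2\ge\frac hs\cdot\frac{\pi k}{2}\cdot y^2=\frac{16k\log K}{\delta s}>4t_{km}^2.
$$

Thus $|S_{km}|\ge s-(m-1)\ge s/2$. The pair $(k,m)$ is feasible, and its objective is at least $(1-2\delta)s$. By event 1, the objective of the selected pair is a lower bound on its number of true discoveries. ∎

The condition on $\pi$ involves conditioning on $Y$ only. It allows mechanisms under which some values of $X$ are never seen.

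For fixed $h$, $\pi$ and $c>0$, with $s\log(ed)\le N^{1-c}$, Theorem 2 gives power tending to one whenever $K=N^{o(1)}$. With polynomially many patterns, discovery can be impossible.

**Theorem 3.** *Consider the balanced model with $s\le N$ and $s/\log^3N\to\infty$. Let $K\ge\max\{N^{5\sqrt h},\log^3N\}$. There is an MCAR mechanism with at most $K+1$ patterns, observing each variable with probability at least $\sigma/12$, under which every valid procedure has $\mathbb P(\hat S\ne\emptyset)\le q+o(1)$.*

*Proof.* Draw independent uniform sign vectors $\epsilon^1,\dots,\epsilon^K\in\{\pm1\}^S$. Pattern $l$ hides those $j\in S$ with $\epsilon^l_j=-1$. The MCAR mechanism uses each of these patterns with probability $\sigma/(4K)$, and otherwise hides all of $X$. With probability tending to one, every variable is revealed by at least $K/3$ of the patterns.

Let $P^l$ be the linear model with coefficients $\epsilon^l_j\beta_j$ on $S$. The response and the entries revealed by pattern $l$ have the same joint law under $P^l$ as under the original model. Let $P^0=N(0,I)\otimes N(0,1)$, under which all variables are null. Put

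$$
\ell_l=\frac{dP^l}{dP^0},\qquad\bar\ell_l=\ell_l\,\mathbb 1\{\ell_l\le\sqrt K\},\qquad G=\Big\{\frac1K\sum_l\bar\ell_l\le\frac4\sigma\Big\}.
$$

Under $P^0$, use pattern $l$ with conditional probability $\sigma\bar\ell_l\mathbb 1_G/(4K)$, and otherwise hide all of $X$. These probabilities sum to at most one. The resulting observed law is obtained from the MCAR observed law by moving mass to the empty pattern. The mass moved is at most

$$
\Delta=\frac1K\sum_lP^l\big(\{\ell_l>\sqrt K\}\cup G^c\big).
$$

We bound the mean of $\Delta$ over the signs. By symmetry, consider $l=1$. Lemma 2(b), with $\rho=\sqrt h$ and $\tau=\sigma$, gives $P^1(\ell_1>\sqrt K)\le N^{-2}$ for large $N$.

With $P^1$-probability $1-O(N^{-2})$, we have $y^2\le4\log N$ and $s^{-1}\sum_{j\in S}x_j^2\le1+O(\sqrt{\log N/s})$. Condition on such a point and on $\epsilon^1$. For $l\ge2$, Lemma 2(a) and $\cosh u\le e^{u^2/2}$ give

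$$
\mathbb E_{\epsilon^l}\,\ell_l\le\frac1\sigma\exp\Big\{\frac{y^2}2\Big(\sum_j\beta_j^2x_j^2-h\Big)\Big\}\le\frac2\sigma
$$

for large $N$. The event $G^c$ requires $\sum_{l\ge2}\bar\ell_l>3K/\sigma$. These summands are independent and lie in $[0,\sqrt K]$. Chernoff's inequality bounds the probability by $e^{-\sqrt K/6}=o(1/N)$.

So $\mathbb E\Delta=o(1/N)$. Fix signs for which $N\Delta\to0$ and every variable is revealed by at least $K/3$ patterns. The two observed samples are then $o(1)$ apart in total variation. Under $P^0$, the FDR equals $\mathbb P(\hat S\ne\emptyset)$, which proves the claim. ∎

### 3.2 Complete-Case Analysis

We now determine the exact threshold for Gaussian covariates. For a nonempty set $B$, put

$$
\zeta_B=\Omega_{BB}^{-1/2}(\Omega X)_B\sim N(0,I),\qquad \rho(B)^2=\beta_B^\top\Omega_{BB}^{-1}\beta_B=\operatorname{Var}(\beta^\top X\mid X_{-B}).
$$

In the linear model, $\rho(B)^2$ is the explained variance lost by dropping $B$. The vector $\operatorname{Cov}(\zeta_B,\beta^\top X)$ has norm $\rho(B)$.

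Our second filter counts rows in which both $Y$ and a projection of $\zeta_B$ are large. Missingness can only lower such a count. Fix a $1/N$-net $\mathcal V_m$ of the unit sphere in $\mathbb R^m$ with at most $(3N)^m$ points, and put $D_m=m\log(6dN)+\log(N^2/\alpha)$.

> **Algorithm 2 (exceedance filter).**
> 1. Flag a set $B$ of size $m\ge1$ if, for some $v\in\mathcal V_m$ and $k,l\in\{1,\dots,N\}$, with $\mu=kl/N$,
> $$\#\{i\in I_k:\ B\subseteq J(R_i),\ v^\top\zeta_{B,i}>\bar\Phi^{-1}(l/N)\}>\mu+\sqrt{2\mu D_m}+D_m.$$
> 2. Let $\hat V(A)$ be the largest size of a subset of $A$ containing no flagged set.
> 3. Output a set $A$ maximizing $|A|-\hat V(A)$ subject to $\hat V(A)\le(q-\alpha)|A|$.

**Proposition 1.** *For Gaussian covariates, every response distribution and every mask, with probability at least $1-\alpha$ we have $|A\cap\mathcal H_0|\le\hat V(A)$ for all $A$. Hence Algorithm 2 satisfies (1).*

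*Proof.* Let $B\subseteq\mathcal H_0$. Dropping the condition $B\subseteq J(R_i)$ can only increase the count. By Lemma 1(b), the larger count is $\mathrm{Bin}(k,l/N)$. By Bernstein's inequality it exceeds the threshold with probability at most $e^{-D_m}$. So some subset of $\mathcal H_0$ is flagged with probability at most $\sum_md^m(3N)^mN^2e^{-D_m}\le\alpha$. ∎

On this event, if $\hat V(S)\le\delta s$ with $\delta\le q-\alpha$, the output contains at least $(1-\delta)s$ true discoveries.

For the rest of this subsection, $\pi$ is bounded away from one and may tend to zero. Put

$$
n=N\pi,\qquad\Lambda=\log(1/\pi),\qquad L=\log(n/s),\qquad\kappa=\Lambda/L.
$$

We work in the regime

$$
n\to\infty,\qquad \frac{\log s}{\log n}\to\gamma\in[0,1),\qquad\log\log(dN)=o(L). \tag{4}
$$

**Theorem 4.** *Consider the linear model, with any $\Sigma$ and $\beta$, and fix $\varepsilon\in(0,1)$.*

*(a) Assume (4). Under any mechanism, with probability tending to one, Algorithm 2 flags every $B$ satisfying*
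$$|B|\le s,\qquad \mathbb P(B\subseteq J(R)\mid X,Y)\ge\pi,\qquad\rho(B)\ge(1+\varepsilon)\kappa.$$

*(b) If $n\to\infty$ and $\rho(B)\le(1-\varepsilon)\Lambda/\log n$, then under $\mathrm{MCAR}(\pi)$ every valid level-$q$ test of $B\subseteq\mathcal H_0$ has power at most $q+o(1)$.*

When $\gamma=0$, the two thresholds coincide.

*Proof of (a).* Choose $v$ in the net so that $w=v^\top\zeta_B$ has correlation $r\ge(1+\varepsilon/2)\kappa$ with $Y$. Note that $1-r^2\ge\sigma_0^2$. Fix $\delta>0$ with $(1-2\delta)(1+\varepsilon/2)\ge1+\varepsilon/4$. Fix a constant $\eta>0$ with $1+3\eta\le e^{\varepsilon\Lambda/4}$ for all $N$. Set

$$
t_*=\sqrt{(1-\delta)(1+r)L},\qquad l=\lfloor N\bar\Phi(t_*)\rfloor,\qquad t=\bar\Phi^{-1}(l/N)\ge t_*,\qquad k=\lceil(1+\eta)l\rceil.
$$

Then $k\le N$ for large $N$, and $l\ge se^{\delta L-o(L)}$. By (4), $D_s=se^{o(L)}$.

Except with probability $e^{-cl}$, for a constant $c>0$, at most $k$ responses exceed $t$. All those rows then belong to $I_k$. So the count in Algorithm 2 is at least the number of rows with $B\subseteq J(R)$, $w>t$ and $Y>t$. This number is binomial. By Lemma 2(c), its mean is at least

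$$
\nu=n\bar\Phi(t)^2\exp\{(1-\delta)rL-r^2/\sigma_0^2\}.
$$

For large $N$, the exponent is at least $(1-2\delta)rL\ge(1+\varepsilon/4)\Lambda$. Therefore

$$
\nu\ge(1+3\eta)l^2/N,\qquad\text{whereas}\qquad\mu\le(1+2\eta)l^2/N.
$$

Also $\bar\Phi(t)^2=e^{-t_*^2-o(L)}$, so $\nu\ge se^{\delta L-o(L)}$. By Chernoff's inequality, $B$ is flagged except with probability $e^{-cl}+e^{-c\nu}$, after decreasing $c$. These estimates are uniform in $B$. There are at most $e^{D_s}$ sets $B$, and $\min(l,\nu)/D_s\to\infty$. A union bound finishes the proof. ∎

For (b), we construct a population in which $B$ is null but the observed data look unchanged. Write $\beta^\top X=U+\rho w$, where $\rho=\rho(B)$ and $U=\mathbb E[\beta^\top X\mid X_{-B}]$. Then $w\sim N(0,1)$ is independent of $X_{-B}$.

Let $p$ be the density of $(X,Y)$ in the linear model. Let $Q_\psi$ denote the all-or-nothing observed law of one row in which $Y\sim N(0,1)$ and complete rows have sub-density $\pi\psi p$. Thus $Q_1$ is the law under $\mathrm{MCAR}(\pi)$. For $0\le\psi\le1$,

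$$
\mathrm{TV}(Q_\psi,Q_1)=\pi\,\mathbb E(1-\psi). \tag{5}
$$

**Lemma 4.** *Let $n\to\infty$ and $0<\rho\le(1-\varepsilon)\Lambda/L'$, where $L'/\log n$ is bounded away from zero. Put $t=2\sqrt{\log n}$ and*

$$
F=\{(w,y):|w|\le t,\ \iota_\rho(w,y)\le(1-\varepsilon/2)\Lambda\}.
$$

*Then $\mathbb P(F^c)=O(e^{-(1+\varepsilon/2)L'}+n^{-2})$. For large $N$ and every $\psi$ with $0\le\psi\le e^{\varepsilon\Lambda/4}\mathbb 1_F$, the law $Q_\psi$ arises from $P_X$, some mechanism, and a response that depends on $X$ only through $U$.*

*Proof.* The tail bound follows from Lemma 2(b) and $-\log\tau\le\rho^2/(2\sigma_0^2)$.

Define the envelope

$$
g(y\mid u)=\pi e^{\varepsilon\Lambda/4}\sup_{w:(w,y)\in F}\phi_\sigma(y-u-\rho w),
$$

with $\sup\emptyset=0$. We claim that

$$
\int g(y\mid u)\,dy\le1,\qquad\mathbb E\,g(y\mid U)\le\phi(y). \tag{6}
$$

Consider normal densities with standard deviation $a$ whose means fill an interval of length $b$. Their supremum has integral $1+\phi(0)b/a\le1+b/(2a)$. So the first quantity in (6) is at most $e^{-(1-\varepsilon/4)\Lambda}(1+\rho t/\sigma)$.

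For the second, let $c^2=\operatorname{Var}U=\tau^2-\sigma^2$. If $c>0$, then

$$
\phi_c(u)\,\phi_\sigma(y-u-\rho w)=\phi_\tau(y-\rho w)\;\phi_{c\sigma/\tau}\Big(u-\frac{c^2(y-\rho w)}{\tau^2}\Big).
$$

On $F$, the first factor on the right is at most $e^{(1-\varepsilon/2)\Lambda}\phi(y)$. The supremum of the second over $|w|\le t$ has integral at most $1+c\rho t/(\tau\sigma)\le1+\rho t/\sigma$. Hence

$$
\mathbb E\,g(y\mid U)\le e^{-\varepsilon\Lambda/4}(1+\rho t/\sigma)\,\phi(y).
$$

This bound is immediate if $c=0$. Since $\rho t/\sigma=o(\Lambda)$, (6) follows.

Let $g_1(u)=1-\int g(y\mid u)\,dy$ and $g_2(y)=\phi(y)-\mathbb Eg(y\mid U)$. Both are nonnegative, and $Z:=\mathbb Eg_1(U)=\int g_2$. Define

$$
p'(y\mid u)=g(y\mid u)+g_1(u)g_2(y)/Z,
$$

omitting the last term if $Z=0$. This is a conditional density whose $Y$-marginal is $\phi$. Generate the response from $p'$, and keep a row complete with probability $\pi\psi(x,y)p(y\mid x)/p'(y\mid u)$. This ratio is at most one because $p'\ge g$. The observed law is $Q_\psi$. ∎

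*Proof of Theorem 4(b).* If $\rho(B)=0$, then $B$ is already null. Otherwise apply Lemma 4 with $L'=\log n$ and $\psi=\mathbb 1_F$. The set $B$ is null in the new population. By (5), the two samples are within total variation $n\,\mathbb P(F^c)\to0$. ∎

We can now compute the best power compatible with FDR control. Let $\mathrm{Pow}^*$ be the supremum, over valid procedures, of the minimum power under $\mathrm{MCAR}(\pi)$ among balanced models with parameters $(d,s,h)$.

**Theorem 5.** *Assume (4), $s\to\infty$, and*

$$
\frac1h\left(\frac{\log(1/\pi)}{\log(N\pi/s)}\right)^2\to f\in[0,\infty].
$$

*If $f\le q$, then $\mathrm{Pow}^*\to1$. If $f>q$, and either $\gamma=0$ or $f<(1-\gamma)^2/4$, then*

$$
\mathrm{Pow}^*\to\frac{q}{\min(f,1)}.
$$

*Proof.* **Achievability.** Selecting all variables with probability $q$, and none otherwise, is valid and has power $q$. So suppose $f<1$. Let $C$ be the set of complete rows, and put

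$$
T_j=\frac{\sum_{i\in C}Y_iX_{ij}}{\|Y_C\|},\qquad A=\{j:|T_j|>2\sqrt{\log(dN)}\},
$$

with $A=\emptyset$ if $\|Y_C\|=0$. Output $A$ with probability $\min\{1,(q-\alpha)|A|/\hat V(A)\}$, read as one if $\hat V(A)=0$. Otherwise output nothing. This procedure is valid by Proposition 1.

Under $\mathrm{MCAR}(\pi)$, given $C$ and the responses, $T_j\sim N(\beta_j\|Y_C\|,1-\beta_j^2)$. With probability tending to one, $\|Y_C\|^2\ge n/2$. For $j\in S$ and large $N$, we have $n\beta_j^2=he^L\ge\kappa^2e^L\gg\log(dN)$. Hence $\mathbb P(A=S)\to1$. Theorem 4(a) gives $\hat V(S)\le(f+o_P(1))s$. The limiting power is at least $\min(1,q/f)$.

**Converse when $\gamma=0$.** Choose integers $m$ so that $\theta=m/s$ converges to a point of $(0,\min(f,1))$. For some fixed $\varepsilon>0$ and large $N$, every $B\subseteq S$ of size $m$ has $\rho(B)=\sqrt{\theta h}\le(1-\varepsilon)\Lambda/\log n$.

In the population constructed for Theorem 4(b), all variables in $B\cup S^c$ are null. So every valid procedure satisfies, under $\mathrm{MCAR}(\pi)$ and uniformly in $B$,

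$$
\mathbb E\,\frac{|\hat S\setminus S|+|\hat S\cap B|}{\max(1,|\hat S|)}\le q+o(1).
$$

Averaging over $B$ gives $\theta\,\mathbb P(\hat S\ne\emptyset)\le q+o(1)$. Let the limit of $\theta$ increase to $\min(f,1)$.

**Converse when $f<(1-\gamma)^2/4$.** Here a single $B$ may be detectable, so we hide it among all subsets. Choose $m$ and $\theta$ as above. Then $\rho=\sqrt{\theta h}\le(1-\varepsilon)\kappa$ for some fixed $\varepsilon>0$. Let $B$ be a uniform $m$-subset of $S$, and use Lemma 4 with $L'=L$.

Put $W=\beta^\top X/\sqrt h$. The variable $w$ associated with $B$ equals $\sqrt\theta\,W+\sqrt{1-\theta}\,V_B$, where $V_B\sim N(0,1)$ is independent of $(W,Y)$. Let $F_B$ be the event that both points

$$
\big(\sqrt\theta\,W\pm\sqrt{1-\theta}\,V_B,\ Y\big)
$$

lie in $F$. The function $b(W,Y)=\mathbb P(F_B^c\mid W,Y)$ does not depend on $B$, and $\mathbb Eb\le2\,\mathbb P(F^c)=o(s/n)$.

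Fix $\eta\in(0,1/2)$ with $(1-\eta)^{-1}\le e^{\varepsilon\Lambda/4}$ for all $N$, and let $G=\{b\le\eta\}$. We claim that $\mathbb P(G^c)=o(1/n)$. With probability $1-o(1/n)$, each of $|W|$, $|Y|$ and $|W+Y|/2$ is at most $\sqrt{2\log n}$. In that case $WY\le2\log n$. If also $|V_B|\le(\log n)^{1/4}$, both points above satisfy $|w|\le2\sqrt{\log n}$ and, by Lemma 2(a),

$$
\iota_\rho\le o(\Lambda)+\rho\,\big(2\sqrt\theta+o(1)\big)\log n\le(1-\varepsilon+o(1))\Lambda.
$$

The last step uses $2\sqrt\theta<1-\gamma$. So $b=o(1)$ for such $(W,Y)$, which proves the claim.

Set $\psi_B=\mathbb 1_G\mathbb 1_{F_B}/(1-b)$. Write $Q^B=Q_{\psi_B}$ and $Q^0=Q_{\mathbb 1_G}$. By Lemma 4, $Q^B$ arises from a population in which $B\cup S^c$ is null. By (5), $N$ rows from $Q^0$ are $o(1)$ in total variation from the $\mathrm{MCAR}(\pi)$ sample.

Since $\mathbb E[\psi_B\mid W,Y]=\mathbb 1_G$, the likelihood ratio $\ell_B=dQ^B/dQ^0$ equals one on incomplete rows and $\psi_B$ on complete rows. Given $(W,Y)\in G$, $\psi_B$ is an even function of $V_B$, the same for all $B$, with variance $b/(1-b)\le2b$. The correlation between $V_B$ and $V_{B'}$ is

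$$
r=\frac{|B\cap B'|/m-\theta}{1-\theta}.
$$

An even function has no Hermite coefficients of odd degree. The conditional covariance of $\psi_B$ and $\psi_{B'}$ therefore lies in $[0,2br^2]$. It follows that

$$
\big(\mathbb E_{Q^0}[\ell_B\ell_{B'}]\big)^N\le\exp(2nr^2\,\mathbb Eb)=\exp\big(o(s)\,r^2\big). \tag{7}
$$

For independent $B$ and $B'$, Hoeffding's inequality for sampling without replacement [14] gives $\mathbb P(|r|>x)\le2e^{-2m(1-\theta)^2x^2}$. So the average of the right side of (7) tends to one. The mixture $\mathbb E_B(Q^B)^{\otimes N}$ thus has vanishing $\chi^2$-divergence from $(Q^0)^{\otimes N}$, and is $o(1)$ in total variation from the $\mathrm{MCAR}(\pi)$ sample.

It remains to show that a procedure cannot avoid $B$. Fix a small $\delta>0$ and let

$$
E=\{|\hat S\cap S|\ge\delta s,\ \ |\hat S\cap B|<(\theta-\delta)|\hat S\cap S|\}.
$$

If the data come from $Q^0$, independently of $B$, Hoeffding's inequality gives $\mathbb P(E)\le e^{-2\delta^3s}$. By Cauchy–Schwarz and (7) with $r=1$, we get $\mathbb P(E)=o(1)$ when $B$ is uniform and the data come from $Q^B$.

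Outside $E$, the event $|\hat S\cap S|\ge\delta s$ forces a false discovery proportion of at least $\theta-\delta$. By validity, that event has probability at most $q/(\theta-\delta)+o(1)$ under the mixture, and hence under $\mathrm{MCAR}(\pi)$. The power is at most $\delta+q/(\theta-\delta)+o(1)$. Let $\delta$ decrease to zero and the limit of $\theta$ increase to $f$. ∎

Theorem 4 also shows that Theorem 3 has the right order for weak signals. Consider the balanced model with $2\le K\le N^{1/4}$, $s\le N^{1/4}$ and $\log d\le N^{o(1)}$. Suppose each of $K$ patterns has conditional probability at least $c/K$, and each variable is revealed by at least $cK$ of them. Any $\delta s$ signals then include $c\delta s$ revealed by a single pattern. Theorem 4(a) with $\pi=c/K$ shows that Algorithm 2 has power tending to one when $\sqrt h\gg\log K/\log N$. Theorem 3 rules out nontrivial power, in the worst case, when $\sqrt h\le\log K/(5\log N)$ and $K,s\gg\log^3N$.

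## 4 Examples

### 4.1 Linear Response

**Corollary 1.** *Consider the balanced model under $\mathrm{MCAR}(\pi)$, with $h,\pi\in(0,1)$ fixed. Suppose $s/\log^2N\to\infty$ and $N/(s\log(ed/s))\to\infty$.*

*(a) Every valid level-$q$ test of a single variable has power at most $q+o(1)$. So does every procedure that controls the familywise error rate at level $q$ under all responses and mechanisms.*

*(b) Algorithm 1 controls the FDR under all responses and masks, and its power tends to one.*

*Proof.* We have $\rho(\{j\})\le\sqrt{h/s}=o(1/\log N)$, so Theorem 4(b) applies uniformly in $j$. A familywise procedure gives a valid test of each variable. Part (b) follows from Theorems 1 and 2 with $K=2$. ∎

For $d\gg s$, approximate support recovery needs on the order of $s\log(d/s)$ rows even with complete data [17]. Any diverging multiple of that number therefore suffices under an unknown mechanism.

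Complete cases may also be rare. Suppose there are $n=N^{1-a}$ of them in expectation and $s=N^{o(1)}$. The threshold in Theorem 4 is then $\rho(B)=a/(1-a)$. For $a\ge1/2$, part (b) applies to $B=\{1,\dots,d\}$. So with $\sqrt N$ complete cases, no valid test detects any dependence between $X$ and $Y$.

### 4.2 Logistic Response

The simulations in [1] use Gaussian covariates and a logistic response. A binary response has no extreme values, and the threshold changes.

**Theorem 6.** *Let $X\sim N(0,\Sigma)$ and $Y\mid X\sim\mathrm{Bernoulli}\big(1/(1+e^{-\beta^\top X})\big)$.*

*(a) If $\pi\le1/2$, then under $\mathrm{MCAR}(\pi)$ every valid procedure has $\mathbb P(\hat S\ne\emptyset)\le q$, for every $N$.*

*(b) Fix $\pi>1/2$. Suppose $\operatorname{Var}(\beta^\top X)$ is bounded, $h=s\lambda\min_{j\in S}\beta_j^2$ is bounded away from zero, and $s\log(dN)=o(N)$. Then Algorithm 2 has power tending to one under every mechanism with $\mathbb P(R=\mathbf 1\mid X,Y)\ge\pi$.*

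*Proof.* By symmetry, $\mathbb P(Y=1)=1/2$.

(a) Let $p(y\mid x)$ be the logistic law. Instead draw $Y$ as a fair coin independent of $X$, and keep the row complete with probability $2\pi p(y\mid x)\le1$. The observed law is unchanged, and all variables are null.

(b) Fix $\delta\in(0,q)$ and $\eta>0$ with $\pi(1-\eta)>1/2+2\eta$. If $B\subseteq S$ and $|B|\ge\delta s$, then $\rho(B)^2\ge\lambda\|\beta_B\|^2\ge\delta h$. So some net projection $w=v^\top\zeta_B$ has covariance at least $\sqrt{\delta h}/2$ with $\beta^\top X$. The rest of $\beta^\top X$ is independent of $w$ and has bounded variance. Hence there is a constant $t_0$, not depending on $B$, with $\mathbb P(Y=1\mid w>t)\ge1-\eta$ for all $t\ge t_0$.

Take $l=\lfloor N\bar\Phi(t_0)\rfloor$ and $k=\lceil(1/2+\eta)N\rceil$. With probability $1-e^{-cN}$, the set $I_k$ contains every row with $Y=1$. The count in Algorithm 2 is then at least a binomial variable with mean at least $\pi(1-\eta)l$. In comparison, $\mu=(1/2+\eta+o(1))l$ and $D_s=o(N)$. So $B$ is flagged except with probability exponentially small in $N$.

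A union bound over at most $2^s$ sets gives $\hat V(S)\le\delta s$ with probability tending to one. Since $\delta$ was arbitrary, the power tends to one. ∎

## 5 Discussion and Relevant Work

Our results have several limitations. They need a known $P_X$ and an observed response, and the power results concern Gaussian covariates. In the linear model convergence is logarithmic, and the constants in Theorem 2 are too large for practical use. We have run no simulations.

Algorithm 2 takes exponential time, and we do not know whether its threshold can be reached efficiently. The optimal power remains open when $\gamma>0$, $f>q$ and $f\ge(1-\gamma)^2/4$. When entries go missing independently at a constant rate, as in the simulations of [1], there are exponentially many patterns. Our filters remain valid there but have no power guarantee.

Besides [1], imputation has been combined with knockoffs in [15] and with conditional independence tests in [16]. We know of no earlier model-X selection procedure with nontrivial power and finite-sample FDR control under an unrestricted mechanism.

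The closest technical work concerns estimation under *realisable contamination*. Ma et al. [3] showed that Gaussian tails permit consistent estimation under MNAR, at logarithmic rates. Our use of tails and of density domination follows theirs. Verchand et al. [4] and Diakonikolas, Kane and Pittas [5] studied the high-dimensional problem. For regression with whole observations missing, [4] obtains error of order $1/\sqrt{\log(N/d)}$, up to an iterated logarithm. It also treats mean and covariance estimation with a fixed number of patterns. Caramanis, Kalavasis and Kouridakis [6] prove exponential sample lower bounds under coordinatewise masking.

The regression guarantees in those papers assume a linear response and a mechanism with an ignorable component. Our error control needs neither. Our power results allow a growing number of patterns and identify the threshold constant.

Fogarty and Small [7] observed that one hidden bias must explain all outcomes of an observational study at once, and [8] gives false discovery bounds in such sensitivity models. Those analyses posit a bound on the bias, whereas our correction is computed from the observed mask.

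Several ingredients are borrowed. The bound $\hat V$ follows Goeman and Solari [9]. Lemma 3 is in the spirit of the information bounds on selection bias of Russo and Zou [10]. Concentrating on extreme responses goes back at least to selective genotyping [11]. Theorem 3 adapts Wyner's random covering argument [12], and (7) is a hidden-direction calculation of the kind used in [13].

## 6 Conclusion

We have shown that model-X variable selection can control the FDR with no assumption on why data are missing. In the Gaussian models studied, full power survives when the number of patterns is subpolynomial, even where no individual variable can be tested. For complete cases, the price of an unknown mechanism is an explicit sharp threshold.
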